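\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\unif}{\mathrm{Unif}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{defi}[lemma]{Definition}

\title{Fidelity uncertainty relations for random unitary matrices:\\ bounded quantum memory and local measurements}
\author{Claude}
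\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adamczak proved that $t\gtrsim 1/\varepsilon$ independent Haar unitaries on $\Ha_A\otimes\Ha_B$, with $\dim\Ha_B\gtrsim1/\varepsilon$, with high probability make the outcome of a measurement of $A$ uniform up to average infidelity $\varepsilon$, for all input states. We show that under the same hypotheses the outcome is also almost independent of a quantum memory, for all joint states of Schmidt number $r\le\varepsilon\dim\Ha_B/4$. The number of unitaries thus does not grow with the memory. For small $\varepsilon$ and $\dim\Ha_A\ge2$, both conditions $t\gtrsim1/\varepsilon$ and $\dim\Ha_B\gtrsim r/\varepsilon$ are necessary.

As a consequence, a uniformly distributed message can be locked with error $\varepsilon$ and a key of $2\log_2(1/\varepsilon)+O(1)$ bits against an adversary who stores $q$ qubits, at the price of $q$ additional qubits of ciphertext.

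We also show that the relation without memory survives, with the same orders of $t$ and $\dim\Ha_B$, when Haar unitaries of size $n^2$ are replaced by tensor products of two Haar unitaries of size $n$. Here $\dim\Ha_B$ divides $n$ and the outcomes are grouped along diagonals.

Both results follow from a deviation inequality for Lipschitz functions of local random unitaries, which is uniform over all bipartite pure states.
\end{abstract}

\section{Introduction}

\subsection{General overview}

An uncertainty relation says that no state produces predictable outcomes in most measurements from a given family. When the family is small and the outcomes are nearly uniform, such a relation leads to information locking \cite{DHLST,FHS}, that is, to the protection of a long message by a short key.

We work in the setting of Fawzi, Hayden and Sen \cite{FHS}. Let $\Ha=\Ha_A\otimes\Ha_B$, where the factors have dimensions $d_A,d_B$ and fixed orthonormal bases, and put $d=d_Ad_B$. Let $P_a=|a\ra\la a|\otimes\id_{\Ha_B}$. Measuring $A$ in a pure state $\psi$ gives the outcome $a$ with probability $p^A_\psi(a)=\|P_a\psi\|^2$. Following Adamczak \cite{A}, unitaries $U_1,\ldots,U_t$ satisfy the $\varepsilon$-fidelity uncertainty relation if
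\begin{equation}\label{eq:fur}
\frac1t\sum_{k=1}^tF\big(p^A_{U_k\psi},\unif([d_A])\big)\ge1-\varepsilon\qquad\text{for all unit vectors }\psi\in\Ha,
\end{equation}
where $F(p,q)=\sum_a\sqrt{p(a)q(a)}$. The main result of \cite{A}, which strengthens the total variation estimates of \cite{FHS}, reads as follows.

\begin{theorem}[Adamczak, {\cite[Theorem 2.1]{A}}]\label{th:A}
There is a universal constant $C$ such that for $\varepsilon\in(0,1)$ and $t,d_B\ge C/\varepsilon$, independent Haar unitaries $U_1,\ldots,U_t$ satisfy \eqref{eq:fur} with probability at least $1-2e^{-\varepsilon dt/C}$.
\end{theorem}

It is shown in \cite{A} that the orders of $t$ and $d_B$ cannot be lowered. The theorem has, however, two limitations. It gives no guarantee against an observer whose quantum memory is entangled with $\Ha$, although such a memory can reduce uncertainty drastically \cite{BCCRR}. It also requires generic global unitaries, with $d^2$ parameters each. We address the two limitations separately, in each case keeping $t\simeq1/\varepsilon$.

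The closest earlier work on the first one is by Berta, Fawzi and Wehner \cite{BFW}, who introduced quantum-to-classical extractors. They treat all states with a given conditional min-entropy, but their bound for random unitaries needs a seed length $\log t$ comparable to the output length $\log d_A$. They expected that much shorter seeds should suffice. Seeds of dimension-free length were obtained by Berta, Fawzi, Scholz and Szehr \cite{BFSS} for quantum extractors without side information. Random channels which forget a reference of bounded dimension were studied, at the level of asymptotic rates, by Hayden and Penington \cite{HP}. See also \cite{WCDHW} for entropic bounds against instruments with bounded quantum output. Recently Adamczak, Bednorz, Bednorz and Godlewski \cite{ABBG} found sharp Shannon entropy asymptotics for a fixed number of Haar bases, with applications to Schmidt number witnesses. These concern entropies of complete measurements rather than closeness to the uniform distribution.

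\subsection{Fidelity uncertainty relations with quantum memory}

For positive semidefinite operators let $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$. Let $\rho$ be a state on $\Ha\otimes\Ha_E$, with marginal $\rho_E$ on the memory $\Ha_E$. Define
\[
\mathcal M(\rho)=\sum_{a=1}^{d_A}|a\ra\la a|\otimes\tr_\Ha\big((P_a\otimes\id)\rho\big),\qquad
\Phi(\rho)=F\Big(\mathcal M(\rho),\frac{\id}{d_A}\otimes\rho_E\Big).
\]
Thus $\mathcal M(\rho)$ is the joint state of the outcome and the memory, and $\Phi(\rho)=1$ exactly when the outcome is uniform and independent of the memory. For unitaries $U_1,\ldots,U_t$ acting on $\Ha$ we put
\[
\err(\rho)=1-\frac1t\sum_{k=1}^t\Phi(U_k\rho U_k^\dag).
\]
A state has Schmidt number at most $r$ if it is a mixture of pure states of Schmidt rank at most $r$ \cite{TH}. This is the case, for instance, if the memory consists of $\log_2r$ qubits and any amount of classical data.

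\begin{defi}
The unitaries $U_1,\ldots,U_t$ satisfy the $(\varepsilon,r)$-fidelity uncertainty relation if $\err(\rho)\le\varepsilon$ for every finite dimensional $\Ha_E$ and every state $\rho$ on $\Ha\otimes\Ha_E$ of Schmidt number at most $r$.
\end{defi}

\begin{remark}\label{re:convex}
The fidelity is jointly concave, so $\err$ is convex and it is enough to test pure states. In particular, the case $r=1$ is equivalent to \eqref{eq:fur}.
\end{remark}

Our results are the following.
\begin{itemize}
\item Under the hypotheses of Theorem \ref{th:A}, and with a probability bound of the same form, the $(\varepsilon,r)$-relation holds for all $r\le\varepsilon d_B/4$ (Theorem \ref{th:memory}). If $d_A\ge2$, we also determine the error of every pure state from its Schmidt coefficients, up to universal factors and an additive $\varepsilon$.
\item If $d=n^2$ and $d_B$ divides $n$, then \eqref{eq:fur} holds with high probability for $t,d_B\gtrsim1/\varepsilon$ and suitably arranged product unitaries $V_k\otimes W_k$ (Theorem \ref{th:local}). Each of them is described by $2d$ real parameters.
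\item For $d_A\ge2$ and small $\varepsilon$, every family satisfying the $(\varepsilon,r)$-relation has $t\gtrsim1/\varepsilon$ and $d_B\gtrsim r/\varepsilon$ (Section \ref{sec:optimality}).
\item Uniform messages can be locked against bounded quantum storage with a key whose length does not depend on the storage bound (Section \ref{sec:locking}).
\end{itemize}
For states of bounded Schmidt number this confirms the expectation of \cite{BFW} with optimal parameters. We do not treat general mixed states for which only a min-entropy bound is known.

\section{Main results}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_1$ for the operator (or Euclidean), Hilbert--Schmidt and trace norms. Tuples of matrices are multiplied coordinatewise, and their Hilbert--Schmidt norm is the $\ell_2$ sum of the norms of the coordinates. Products of spheres also carry the $\ell_2$ sum of Euclidean distances. The unit sphere of $\Ha$ is $S_\Ha$, and a unit vector is identified with the corresponding pure state. We denote by $\Pi_l$ the projection onto the span of the first $l$ standard basis vectors $e_1,\ldots,e_l$. The unitary and special unitary groups are $\Un_n$ and $\mathcal{SU}_n$, and random unitaries are always Haar distributed. The letters $C,c$ stand for positive universal constants, which may change from line to line unless they carry an index.

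We use standard properties of the fidelity (see \cite[Chapter 3]{W}). It is additive over common diagonal blocks, and it is unchanged if both arguments are transposed or conjugated by one isometry. The Bures distance $D_B=\sqrt{1-F}$ is a metric on states which channels do not increase. For unit vectors, $D_B(\psi,\psi')\le\|\psi-\psi'\|/\sqrt2$.

If $\lambda_1\ge\lambda_2\ge\ldots$ are the eigenvalues of a marginal of a pure state $\psi\in\Ha\otimes\Ha_E$, we set
\[
\kappa(\psi)=\sum_j\lambda_j\min\Big(1,\frac{j}{d_B}\Big).
\]

\subsection{Fidelity uncertainty relations}

Our main result is the following theorem.

\begin{theorem}\label{th:memory}
There are universal constants $C_1\ge8$ and $c_1>0$ for which the following holds. Let $\varepsilon\in(0,1)$, let $t,d_B\ge C_1/\varepsilon$, and let $U_1,\ldots,U_t$ be independent random unitaries on $\Ha$. With probability at least $1-2e^{-\varepsilon dt/C_1}$, for every finite dimensional $\Ha_E$ and every pure state $\psi\in\Ha\otimes\Ha_E$,
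\begin{equation}\label{eq:two-sided}
\err(\psi)\le2\kappa(\psi)+\frac\varepsilon2\qquad\text{and, if }d_A\ge2,\qquad\err(\psi)\ge c_1\kappa(\psi)-\frac\varepsilon4.
\end{equation}
On the same event, $U_1,\ldots,U_t$ satisfy the $(\varepsilon,r)$-fidelity uncertainty relation for every $r\le\varepsilon d_B/4$.
\end{theorem}

Theorem \ref{th:A} is the case $r=1$.

\begin{remark}
Since $j\sqrt{\lambda_j}\le\sum_i\sqrt{\lambda_i}$, we have $\kappa(\psi)\le(\sum_j\sqrt{\lambda_j})^2/d_B$. For a pure state the numerator equals $2^{-H_{\min}(AB|E)}$ \cite{KRS}. The bound $\err\le\varepsilon$ therefore extends to pure states of any Schmidt rank with $H_{\min}(AB|E)\ge-\log_2(\varepsilon d_B/4)$, and to their mixtures.
\end{remark}

For the second result assume that $d=n^2$ and that $d_B$ divides $n$. Cut each of the $n$ cyclic diagonals $\{(i,j)\in[n]^2\colon j-i\equiv s \bmod n\}$ into pieces of size $d_B$, and call the pieces $I_1,\ldots,I_{d_A}$. Identify $\C^n\otimes\C^n$ with $\Ha$ so that the vectors $e_i\otimes e_j$, $(i,j)\in I_a$, become the vectors $|a\ra|b\ra$, $b\in[d_B]$. Applying a product unitary and measuring $A$ then amounts to two separate local measurements, followed by a classical grouping of the outcomes.

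\begin{theorem}\label{th:local}
In this setting let $\varepsilon\in(0,1)$ and $t,d_B\ge C_1/\varepsilon$. Let $V_k,W_k$, $k\in[t]$, be independent random $n\times n$ unitaries. With probability at least $1-2e^{-\varepsilon nt/C_1}$, the unitaries $U_k=V_k\otimes W_k$ satisfy \eqref{eq:fur}.
\end{theorem}

Both theorems come from one deviation inequality.

\begin{theorem}\label{th:main}
Let $n\ge2$, $t\ge1$, let $S$ be the unit sphere of $\C^n\otimes\C^n$ and let $f\colon S^t\to\R$ be $1$-Lipschitz. For independent random $n\times n$ unitaries $V_k,W_k$, $k\in[t]$, put
\[
Y_\psi=f\big((V_1\otimes W_1)\psi,\ldots,(V_t\otimes W_t)\psi\big).
\]
Then for every $L\ge1$, with probability at least $1-2e^{-L^2n}$,
\[
\sup_{\psi\in S}|Y_\psi-\E Y_\psi|\le C\big(L+\sqrt{t/n}\big).
\]
\end{theorem}

The proof of Theorem \ref{th:A} follows Schechtman \cite{S} in combining a subgaussian increment bound with chaining, and it yields an estimate in terms of Gaussian width. In Theorem \ref{th:main} such an estimate would be of order $\sqrt n$, since the sphere has dimension about $n^2$, whereas for a product state the concentration exponent is only $n$. For a state with $l$ equal Schmidt coefficients the exponent improves to $ln$, which matches the dimension of the set of such states. This balance is familiar from \cite{BFSS,HP}. The difficulty is to combine all ranks and all precisions without losing a logarithm of $n$ or of $t$. We keep Schechtman's general plan, but we apply chaining to enlargements of a set, taken along a decreasing sequence of subgroups. The errors at different ranks then add in squares.

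We will use the concentration inequality on the unitary group.

\begin{lemma}[{\cite[Corollary 17]{MM}}]\label{le:concentration}
If $h\colon\Un_n^N\to\R$ is $1$-Lipschitz in the Hilbert--Schmidt norm, then under the Haar measure $\p(|h-\E h|\ge u)\le2e^{-cnu^2}$ for all $u\ge0$.
\end{lemma}

We first derive the two uncertainty relations from Theorem \ref{th:main}.

\subsubsection{Theorem \ref{th:main} implies Theorem \ref{th:memory}}

\begin{corollary}\label{co:means}
There is a universal constant $C_1\ge8$ such that the following holds. Let $\phi\colon S\to[0,\infty)$ be $\sqrt2$-Lipschitz, $\varepsilon\in(0,1)$ and $t,n\ge C_1/\varepsilon$. With probability at least $1-2e^{-\varepsilon nt/C_1}$, for all $\psi\in S$,
\[
\bigg|\Big(\frac1t\sum_{k=1}^t\phi((V_k\otimes W_k)\psi)^2\Big)^{1/2}-\Big(\E\,\phi((V_1\otimes W_1)\psi)^2\Big)^{1/2}\bigg|\le\frac{\sqrt\varepsilon}2.
\]
\end{corollary}

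\begin{proof}
Apply Theorem \ref{th:main} to $f(x_1,\ldots,x_t)=(\frac12\sum_k\phi(x_k)^2)^{1/2}$. Each $Y_\psi$ is a $\sqrt2$-Lipschitz function of the unitaries, so Lemma \ref{le:concentration} gives
\[
0\le(\E Y_\psi^2)^{1/2}-\E Y_\psi\le(\mathrm{Var}\,Y_\psi)^{1/2}\le C.
\]
Hence, with probability at least $1-2e^{-L^2n}$, the quantity in the statement is at most $C_2(L/\sqrt t+1/\sqrt n)$ for all $\psi$, where we may assume $C_2\ge1$. Take $C_1=16C_2^2$ and $L=\sqrt{\varepsilon t/C_1}\ge1$.
\end{proof}

Next we estimate the error of a single Haar unitary on a fixed state.

\begin{lemma}\label{le:Haar}
Let $\psi\in\Ha\otimes\C^d$ be a pure state, let $U$ be a random unitary on $\Ha$, and put $R(\psi)=\sqrt{1-\E\,\Phi(U\psi)}$. Then $R(\psi)^2\le\kappa(\psi)$. If $d_A\ge2$, then also $R(\psi)^2\ge2c_1\kappa(\psi)$ for a universal constant $c_1>0$.
\end{lemma}

\begin{proof}
The function $\Phi$ is invariant under unitaries on the memory, and $U$ is Haar distributed. We may therefore take $\psi=\sum_j\sqrt{\lambda_j}\,e_j\otimes e_j$. With $\Lambda=\mathrm{diag}(\lambda_j)$, the $a$-th block of $\mathcal M(U\psi)$ is the transpose of $\Lambda^{1/2}U^\dag P_aU\Lambda^{1/2}$, and the marginal on the memory is $\Lambda$. Thus
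\begin{equation}\label{eq:trace-norm}
\Phi(U\psi)=\frac1{\sqrt{d_A}}\sum_{a=1}^{d_A}\|P_aU\Lambda\|_1,
\end{equation}
and $R(\psi)^2=1-\E\|T\Lambda\|_1$, where $T=\sqrt{d_A}P_1U$. Let $u_1,\ldots,u_d$ be the columns of $U$.

\emph{Upper bound.} For $j\le d_B$ let $\beta_j$ be the squared distance of $P_1u_j$ from the span of $P_1u_1,\ldots,P_1u_{j-1}$. Equivalently, $\beta_j$ is the squared length of the projection of $u_j$ onto $\mathrm{range}(P_1)\cap\{u_1,\ldots,u_{j-1}\}^\perp$. This subspace almost surely has dimension $p=d_B-j+1$. Given the earlier columns, $u_j$ is uniform on the sphere of their orthogonal complement, which has dimension $q=d-j+1$. Hence $\E\beta_j=p/q$ and $\E\beta_j^2=p(p+1)/(q(q+1))$. By H\"older's inequality,
\[
\big(\E\sqrt{\beta_j}\big)^2\ge\frac{(\E\beta_j)^3}{\E\beta_j^2}=\frac{p^2(q+1)}{(p+1)q^2}\ge\frac{p-1}d=\frac{d_B-j}d.
\]
Let $g_j$ be the Gram--Schmidt orthonormalization of $P_1u_j$, $j\le d_B$. Then
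\[
\E\|T\Lambda\|_1\ge\E\sum_{j\le d_B}\la g_j,T\Lambda e_j\ra=\sum_{j\le d_B}\lambda_j\E\sqrt{d_A\beta_j}\ge\sum_{j\le d_B}\lambda_j\Big(1-\frac j{d_B}\Big)=1-\kappa(\psi).
\]

\emph{Lower bound.} Let $l\le d_B$, let $T_l$ consist of the first $l$ columns of $T$, and put $M=T_l^\dag T_l$. Since $\E\,\tr M=l$,
\begin{equation}\label{eq:sqrtM}
\E\|\sqrt M-\id\|_{HS}^2=2(l-\E\|T_l\|_1).
\end{equation}
The variable $M_{11}/d_A$ has the $\mathrm{Beta}(d_B,d-d_B)$ law. So $M_{11}$ is log-concave, with mean $1$ and variance $(d_A-1)/(d+1)\ge1/(3d_B)$. Borell's inequality $(\E\xi^2)^{1/2}\le C\E|\xi|$ for log-concave $\xi$ (see \cite[Appendix III]{MS}; it is used in the same way in \cite{A}) gives $\E|M_{11}-1|\ge c/\sqrt{d_B}$.

If $l\ge2$, unitary invariance shows that $2\Re M_{12}$ has the law of $M_{11}-M_{22}$. Moreover $\E(M_{22}\,|\,u_1)=(d-M_{11})/(d-1)$, so
\[
\E(M_{11}-M_{22}\,|\,u_1)=\frac d{d-1}(M_{11}-1).
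\]
Thus $\E|M_{12}|\ge\frac12\E|M_{11}-1|$. By symmetry and Jensen's inequality, $\E\|M-\id\|_{HS}\ge cl/\sqrt{d_B}$.

We also have $\E\|T_l\|^2\le C$. Indeed, taking $1/4$-nets in two unit spheres bounds $\|T_l\|$ by $2\sqrt{d_A}\max|\la y,Ux\ra|$, with the maximum over at most $9^{4d_B}$ fixed pairs of unit vectors, and $\p(|\la y,Ux\ra|^2\ge u)\le e^{-(d-1)u}$ for each pair. Since $\|M-\id\|_{HS}\le(1+\|T_l\|)\|\sqrt M-\id\|_{HS}$, the Cauchy--Schwarz inequality and \eqref{eq:sqrtM} yield $l-\E\|T\Pi_l\|_1\ge cl^2/d_B$.

For $l>d_B$, the matrix $\Pi_l$ is $l/d_B$ times an average of coordinate projections of rank $d_B$, so $\E\|T\Pi_l\|_1\le(1-c)l$. Finally, write $\Lambda=\sum_l(\lambda_l-\lambda_{l+1})\Pi_l$ with $\lambda_{d+1}=0$. The triangle inequality gives
\[
R(\psi)^2\ge c\sum_l(\lambda_l-\lambda_{l+1})\,l\min\Big(1,\frac l{d_B}\Big)\ge c\sum_l(\lambda_l-\lambda_{l+1})\sum_{j\le l}\min\Big(1,\frac j{d_B}\Big)=c\kappa(\psi).\qedhere
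\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:memory}]
Pure states have Schmidt rank at most $d$, and $\Phi$ is invariant under isometries of the memory. So it suffices to consider $\Ha_E=\C^d$. The function $\phi(\psi)=\sqrt{1-\Phi(\psi)}$ is the Bures distance between the images of $\psi$ under two channels, hence it is $\sqrt2$-Lipschitz. Apply Corollary \ref{co:means} with $n=d$, $V_k=U_k$ and auxiliary unitaries $W_k$, which do not affect the values of $\phi$. With the required probability,
\[
\big|\sqrt{\err(\psi)}-R(\psi)\big|\le\sqrt\varepsilon/2\qquad\text{for all }\psi.
\]
Consequently $R(\psi)^2/2-\varepsilon/4\le\err(\psi)\le2R(\psi)^2+\varepsilon/2$, and \eqref{eq:two-sided} follows from Lemma \ref{le:Haar}. A state of Schmidt rank at most $r$ has $\kappa(\psi)\le r/d_B$, so the last assertion follows by Remark \ref{re:convex}.
\end{proof}

\subsubsection{Theorem \ref{th:main} implies Theorem \ref{th:local}}

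Let $\phi(\psi)=(1-F(p^A_\psi,\unif([d_A])))^{1/2}$, which is again $\sqrt2$-Lipschitz. We have $n\ge d_B\ge C_1/\varepsilon$ and $2/d_B\le\varepsilon/4$. By Corollary \ref{co:means} it is therefore enough to prove that, for every $\psi\in S$,
\begin{equation}\label{eq:local-mean}
\E\,\phi((V_1\otimes W_1)\psi)^2\le2/d_B.
\end{equation}
Put $\xi_{ij}=n^2|\la e_i\otimes e_j,(V_1\otimes W_1)\psi\ra|^2$, so that $\E\xi_{ij}=1$. If $v,v'$ are distinct columns of a random unitary and $\sigma$ is the flip on $\C^n\otimes\C^n$, then
\[
\E\,|v\ra\la v|\otimes|v\ra\la v|=\frac{\id+\sigma}{n(n+1)},\qquad\E\,|v\ra\la v|\otimes|v'\ra\la v'|=\frac{\id-\sigma/n}{n^2-1}.
\]
We apply these identities to $V_1^\dag$ and $W_1^\dag$ and evaluate on $\psi\otimes\psi$. The first gives $\E\xi_{ij}^2\le4$. For the second, note that flipping the two copies of one factor has expectation $\sum_l\lambda_l^2\ge1/n$, where $\lambda_l$ are the eigenvalues of a marginal of $\psi$ on $\C^n$. Flipping both factors has expectation $1$. So for $i\ne i'$ and $j\ne j'$,
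\[
\E\,\xi_{ij}\xi_{i'j'}=\frac{1-\frac2n\sum_l\lambda_l^2+n^{-2}}{(1-n^{-2})^2}\le1+\frac1{n^2-1}\le1+\frac1{d_B}.
\]
No two cells of $I_a$ share a row or a column. Hence $\zeta_a=d_B^{-1}\sum_{(i,j)\in I_a}\xi_{ij}$ has mean $1$ and variance at most $4/d_B$. The outcome $a$ has probability $\zeta_a/d_A$, so
\[
\phi((V_1\otimes W_1)\psi)^2=\frac1{2d_A}\sum_a(\sqrt{\zeta_a}-1)^2\le\frac1{2d_A}\sum_a(\zeta_a-1)^2.
\]
Taking expectations proves \eqref{eq:local-mean}.\qed

\subsubsection{Proof of Theorem \ref{th:main}}

We begin with an increment bound for right translations which are small in operator norm. Its proof uses the heat flow argument of Otto and Villani \cite{OV}, a sector inequality in the sense of Varadhan \cite{V}, and Marton's passage from entropy to concentration \cite{M}.

\begin{lemma}\label{le:rotation}
Let $\theta>0$ and let $\gamma\colon[0,1]\to\Un_m^N$ be a smooth path with $\gamma(0)=\id$. Assume that for all $\tau$ every coordinate of $\gamma'(\tau)\gamma(\tau)^{-1}$ has trace zero and operator norm at most $\theta$. If $\bU$ is Haar distributed on $\Un_m^N$ and $g$ is $1$-Lipschitz, then for $u>0$,
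\[
\p\big(g(\bU\gamma(1))-g(\bU)\ge u\big)\le\exp\Big(-\frac{mu^2}{16\theta}\Big).
\]
\end{lemma}

\begin{proof}
All integrals over the group are with respect to the Haar measure. Let $(\Xi_\alpha)$ be the union of Hilbert--Schmidt orthonormal bases of the $N$ summands of the Lie algebra. For $X$ in the Lie algebra let $\partial_Xh(\bU)=\frac{d}{ds}h(\bU e^{sX})|_{s=0}$. Put $\nabla h=\sum_\alpha(\partial_{\Xi_\alpha}h)\Xi_\alpha$ and $\Delta=\sum_\alpha\partial_{\Xi_\alpha}^2$, and write $|\nabla h|$ for the Hilbert--Schmidt norm of the gradient. The operators $\partial_X$ are antisymmetric in $L^2$, and $[\partial_X,\partial_{X'}]=\partial_{[X,X']}$.

Let $\Omega$ be an element of the Lie algebra whose coordinates are traceless and have operator norm at most $\theta$. Within one summand, $\sum_\alpha\Xi_\alpha X\Xi_\alpha=-(\tr X)\id$ for every matrix $X$. Therefore $\sum_\alpha[\Xi_\alpha,[\Xi_\alpha,\Omega]]=-2m\Omega$. For smooth $\varphi$ and $h$, integration by parts gives
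\[
-2m\int\varphi\,\partial_\Omega h=\sum_\alpha\int\varphi\,[\partial_{\Xi_\alpha},\partial_{[\Xi_\alpha,\Omega]}]h=\int\Big(\la\nabla\varphi,[\nabla h,\Omega]\ra-\la\nabla h,[\nabla\varphi,\Omega]\ra\Big).
\]
Since $\|[X,\Omega]\|_{HS}\le2\theta\|X\|_{HS}$, we obtain
\begin{equation}\label{eq:sector}
\Big|\int\varphi\,\partial_\Omega h\Big|\le\frac{2\theta}m\int|\nabla\varphi|\,|\nabla h|.
\end{equation}

Assume first that $g$ is smooth, and put $g_\tau(\bU)=g(\bU\gamma(\tau))$. Then $|\nabla g_\tau|\le1$ and $\frac d{d\tau}g_\tau=\partial_{\Omega(\tau)}g_\tau$, where $\Omega(\tau)=\gamma'(\tau)\gamma(\tau)^{-1}$. Let $p\in(0,1]$, let $\varphi\le1/p$ be a smooth positive probability density, and put $\varphi_s=e^{s\Delta}\varphi$. The entropy $\int\varphi_s\log\varphi_s$ lies in $[0,\log(1/p)]$, and
\[
-\frac d{ds}\int\varphi_s\log\varphi_s=\int\frac{|\nabla\varphi_s|^2}{\varphi_s}\ge\Big(\int|\nabla\varphi_s|\Big)^2.
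\]
With $\eta=\theta/m$, the Cauchy--Schwarz inequality gives
\[
\int_0^\eta\Big(\int|\nabla\varphi_s|\Big)ds\le\sqrt{\eta\log(1/p)}.
\]
Consider $H(s)=\int\varphi_s\,(g_{1-s/\eta}-g_0)$ for $s\in[0,\eta]$. We have $H(\eta)=0$. Integration by parts and \eqref{eq:sector} give
\[
|H'(s)|\le\Big(2+\frac{2\theta}{m\eta}\Big)\int|\nabla\varphi_s|=4\int|\nabla\varphi_s|.
\]
Hence
\begin{equation}\label{eq:entropy}
\int\varphi\,(g_1-g_0)=H(0)\le4\sqrt{\frac\theta m\log\frac1p}.
\end{equation}
By convolution, every $1$-Lipschitz function is a uniform limit of smooth $1$-Lipschitz functions. So \eqref{eq:entropy} holds without the smoothness assumption on $g$.

Now let $p$ be the measure of $\mathcal D=\{g_1-g_0\ge u\}$, which we may assume positive. Use $\varphi=e^{\delta\Delta}(\mathbf 1_{\mathcal D}/p)$ in \eqref{eq:entropy} and let $\delta\to0$. We get $u\le4\sqrt{(\theta/m)\log(1/p)}$, which is the assertion.
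\end{proof}

The second ingredient splits a unitary into factors of geometrically growing rank. Put
\[
J=\lfloor\log_2n\rfloor,\qquad q_0=0,\qquad q_i=2^{i-1}\quad(1\le i\le J),
\]
so that $q_i\le n/2$. Let $\mathcal L_i$ be the set of traceless skew-Hermitian $n\times n$ matrices $X$ with $X\Pi_{q_i}=0$, $\|X\|\le2\pi$ and $\mathrm{rank}\,X\le2^{i+1}$.

\begin{lemma}\label{le:factor}
Every $O\in\mathcal{SU}_n$ equals $e^{X_0}\cdots e^{X_J}$ for some $X_i\in\mathcal L_i$. Moreover, for every integer $p\ge1$ the set $\mathcal L_i$ contains a $2\pi4^{-p}$-net $\mathcal N_{i,p}$ for the operator norm with $\log|\mathcal N_{i,p}|\le Cp2^in$.
\end{lemma}

\begin{proof}
A special unitary transformation of any subspace has a traceless skew-Hermitian logarithm of norm at most $2\pi$. To see this, choose its eigenangles in $[0,2\pi)$. Their sum is $2\pi k$ for an integer $k$ smaller than the dimension, and we subtract $2\pi$ from $k$ of them.

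Let $O_0=O$. Suppose that $i<J$ and that $O_i\in\mathcal{SU}_n$ fixes $e_1,\ldots,e_{q_i}$. Put $k=q_{i+1}-q_i\le2^i$. Since $2k\le n-q_i$, there is a $2k$-dimensional subspace of $\ker\Pi_{q_i}$ containing $e_l$ and $O_ie_l$ for all $q_i<l\le q_{i+1}$. Some unitary transformation of this subspace sends each of these $k$ vectors $e_l$ to $O_ie_l$, and the remaining $k$ dimensions allow us to make its determinant $1$. Extended by the identity, it equals $e^{X_i}$ with $X_i\in\mathcal L_i$. Then $O_{i+1}=e^{-X_i}O_i$ fixes $e_1,\ldots,e_{q_{i+1}}$. At the end $O_J=e^{X_J}$ with $X_J\in\mathcal L_J$, because $n<2^{J+1}$.

Each $X\in\mathcal L_i$ has the form $2\pi DD'^\dag$, where $D,D'$ are $n\times2^{i+1}$ contractions. By the volume argument, such contractions admit a $\delta$-net of size at most $(3/\delta)^{2^{i+2}n}$. Taking $\delta=4^{-p-1}$, we cover $\mathcal L_i$ by at most $\exp(Cp2^in)$ sets of diameter at most $8\pi\delta=2\pi4^{-p}$. It remains to choose a point of $\mathcal L_i$ in each set which meets $\mathcal L_i$.
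\end{proof}

Let $G=\Un_n^{2t}$ and $\bU=(V_1,\ldots,V_t,W_1,\ldots,W_t)$. We identify a pair of matrices with the $2t$-tuple in which each of them is repeated $t$ times. Thus for $O=(O',O'')$,
\[
\bU O=(V_1O',\ldots,V_tO',W_1O'',\ldots,W_tO'').
\]
The main step of the proof is the next proposition. Its point is that one element $\bZ$ serves for all $l$.

\begin{prop}\label{pr:chaining}
Let $\mathcal A\subseteq G$ be compact and $L\ge1$. With probability at least $\p(\bU\in\mathcal A)-e^{-L^2n}$, for every $O\in\mathcal{SU}_n^2$ there is $\bZ\in\mathcal A$ such that
\begin{equation}\label{eq:profile}
\|(\bU O-\bZ)\Pi_l\|_{HS}\le CL\sqrt l\qquad\text{for all }l\in[n].
\end{equation}
\end{prop}

\begin{proof}
Let $G_i\subseteq G$ be the subgroup of tuples whose coordinates fix $e_1,\ldots,e_{q_i}$. It is isometrically isomorphic to $\Un_{n-q_i}^{2t}$. Put $\mathcal B_i(u)=\{b\in G_i\colon\|b-\id\|_{HS}\le u\}$.

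\emph{One step.} Let $\gamma$ be a path in $G_i$ satisfying the assumptions of Lemma \ref{le:rotation}. We claim that for every compact $\mathcal C\subseteq G$,
\begin{equation}\label{eq:step}
\p\big(\bU\in\mathcal C,\ \bU\gamma(1)\notin\mathcal C\mathcal B_i(u)\big)\le\exp\Big(-\frac{nu^2}{32\theta}\Big).
\end{equation}
Indeed, $\bU$ has the law of $\bU h$, where $h$ is independent of $\bU$ and Haar distributed on $G_i$. Condition on $\bU$, and let $g$ be the distance in $G_i$ from the compact set $\{h'\in G_i\colon\bU h'\in\mathcal C\}$. If this set is empty there is nothing to prove. Otherwise the event in \eqref{eq:step}, written for $\bU h$, implies $g(h)=0$ and $g(h\gamma(1))>u$. Lemma \ref{le:rotation} with $m=n-q_i\ge n/2$ gives the claim.

\emph{The chain of matrices.} Set $\mathcal N_{i,p}=\{0\}$ for $p\le0$. For each $O\in\mathcal{SU}_n^2$ fix a factorization $O=e^{X_0}\cdots e^{X_J}$ with $X_i\in\mathcal L_i^2$. For $j\ge0$ let $X_i^{(j)}\in\mathcal N_{i,j-i}^2$ be a coordinatewise nearest point to $X_i$, and put
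\[
O^{(j)}=e^{X_0^{(j)}}\cdots e^{X_J^{(j)}}.
\]
Then $O^{(0)}=\id$ and $O^{(j)}\to O$. Since $X_i^{(j)}=0$ for $i\ge j$, we can pass through this sequence in steps labelled by the pairs $(j,i)$ with $j\ge1$ and $0\le i\le\min(j-1,J)$, taken in lexicographic order. Step $(j,i)$ replaces $X=X_i^{(j-1)}$ by $X'=X_i^{(j)}$.

Let $Q$ and $Q'$ be the products before and after this step. They are determined by $X_{i'}^{(j-1)}$ and $X_{i'}^{(j)}$, $i'<j$. So, as $O$ varies, the number of pairs $(Q,Q')$ occurring at step $(j,i)$ is at most
\[
\exp\Big(Cn\sum_{i'<j}(j-i')2^{i'}\Big)\le\exp(C_32^jn).
\]
Let $T\in G_i$ be the product of the factors of $Q$ with index greater than $i$. Put $X_\tau=X+\tau(X'-X)$ and $\gamma(\tau)=T^{-1}e^{-X}e^{X_\tau}T$. This is a path in $G_i$ with $\gamma(0)=\id$ and $Q'=Q\gamma(1)$. By Duhamel's formula, $\gamma'(\tau)\gamma(\tau)^{-1}$ is unitarily conjugate to
\[
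\int_0^1e^{sX_\tau}(X'-X)e^{-sX_\tau}\,ds.
\]
Its coordinates are therefore traceless, with operator norm at most $2\pi(4^{i-j}+4^{i-j+1})=10\pi4^{i-j}$.

\emph{The chain of sets.} Let $C_4^2=320\pi(C_3+2)$ and $u_{j,i}=C_4L2^{i-j/2}$. Start with the set $\mathcal A$, and at step $(j,i)$ replace the current set $\mathcal C$ by $\mathcal C'=\mathcal C\mathcal B_i(u_{j,i})$. All these sets are compact and deterministic, and they do not depend on $O$. For a fixed pair $(Q,Q')$ occurring at this step, $\bU Q$ is Haar distributed, so \eqref{eq:step} gives
\[
\p(\bU Q\in\mathcal C,\ \bU Q'\notin\mathcal C')\le\exp\Big(-\frac{nu_{j,i}^2}{320\pi4^{i-j}}\Big)=\exp\big(-(C_3+2)L^22^jn\big).
\]
The union of these events, over all steps and all pairs, has probability at most
\[
\sum_{j\ge1}j\exp(-2^{j+1}L^2n)\le e^{-L^2n}.
\]

Suppose that $\bU\in\mathcal A$ and that none of these events occurs. By induction on the steps, for every $O$ and $j$ the tuple $\bU O^{(j)}$ is obtained from some $\bZ^{(j)}\in\mathcal A$ by successive right multiplications, one by an element of $\mathcal B_i(u_{j',i})$ for each step $(j',i)$ with $j'\le j$. Such a multiplication moves the first $l$ columns of a tuple by at most $u_{j',i}$ in the Hilbert--Schmidt norm, and it does not move them at all if $l\le q_i$. Since $q_i<l$ implies $2^i\le2l$,
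\[
\|(\bU O^{(j)}-\bZ^{(j)})\Pi_l\|_{HS}\le\sum_{i\colon2^i\le2l}\ \sum_{j'>i}C_4L2^{i-j'/2}\le12C_4L\sqrt l
\]
for all $l$. Any limit point $\bZ$ of the sequence $\bZ^{(j)}$ lies in $\mathcal A$ and satisfies \eqref{eq:profile}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Identify $\psi\in S$ with an $n\times n$ matrix of unit Hilbert--Schmidt norm, so that $(V\otimes W)\psi$ becomes $V\psi W^T$.

Consider the matrices $\Sigma=\mathrm{diag}(s_1,\ldots,s_n)\in S$ with $s_1\ge\ldots\ge s_n\ge0$, and classify them by the nonincreasing sequence $(\lfloor ns_l\rfloor)_{l\le n}$. There are at most $\binom{2n}n\le4^n$ classes, each of diameter at most $1/\sqrt n$. Let $\mathcal D$ contain one matrix from each class. Every unitary is a special unitary times a phase of argument at most $\pi/n$ in absolute value. By the singular value decomposition, every $\psi\in S$ is thus within distance $1/\sqrt n+2\pi/n$ of a point
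\[
\psi_0=O'\Sigma O''^T,\qquad\Sigma\in\mathcal D,\quad O=(O',O'')\in\mathcal{SU}_n^2.
\]
The map $\psi\mapsto Y_\psi-\E Y_\psi$ is $2\sqrt t$-Lipschitz. At the cost of $C\sqrt{t/n}$ we may therefore restrict the supremum to the points $\psi_0$.

Put $h_\Sigma(\bU)=f(V_1\Sigma W_1^T,\ldots,V_t\Sigma W_t^T)$. Then $Y_{\psi_0}=h_\Sigma(\bU O)$ and $\E Y_{\psi_0}=\E h_\Sigma$. From
\[
\|V\Sigma W^T-V'\Sigma W'^T\|_{HS}\le\|(V-V')\Sigma\|_{HS}+\|(W-W')\Sigma\|_{HS}
\]
we obtain
\begin{equation}\label{eq:weighted}
|h_\Sigma(\bU)-h_\Sigma(\bU')|\le\sqrt2\,\|(\bU-\bU')\Sigma\|_{HS}.
\end{equation}
In particular $h_\Sigma$ is $\sqrt2$-Lipschitz. By Lemma \ref{le:concentration} and a union bound over $\mathcal D$, the compact set
\[
\mathcal A=\{\bZ\in G\colon|h_\Sigma(\bZ)-\E h_\Sigma|\le C_5L\text{ for all }\Sigma\in\mathcal D\}
\]
has measure at least $1-e^{-L^2n}$ if $C_5$ is large enough.

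By Proposition \ref{pr:chaining}, with probability at least $1-2e^{-L^2n}$, for every $O$ there is $\bZ\in\mathcal A$ satisfying \eqref{eq:profile}. With $s_{n+1}=0$, summation by parts gives
\[
\|(\bU O-\bZ)\Sigma\|_{HS}^2=\sum_{l=1}^n(s_l^2-s_{l+1}^2)\|(\bU O-\bZ)\Pi_l\|_{HS}^2\le CL^2\sum_{l=1}^n(s_l^2-s_{l+1}^2)\,l=CL^2.
\]
Together with \eqref{eq:weighted} and the definition of $\mathcal A$, this shows that $|Y_{\psi_0}-\E Y_{\psi_0}|\le CL$ for all $\psi_0$.
\end{proof}

\subsection{Optimality}\label{sec:optimality}

No choice of unitaries, random or not, improves the orders of $t$ and $d_B$ in Theorem \ref{th:memory}. For $r=1$, and hence for the bound on $t$, this is known from \cite[Theorem 2.10]{A}.

\begin{prop}
Let $d_A\ge2$ and $0<\varepsilon<c_1$. If $U_1,\ldots,U_t$ satisfy the $(\varepsilon,r)$-fidelity uncertainty relation, then $d_B\ge c_1r/\varepsilon$ and $t\ge1/(4\varepsilon)$.
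\end{prop}

\begin{proof}
Let $\psi\in\Ha\otimes\C^d$ have $r'=\min(r,d)$ equal nonzero Schmidt coefficients. For $j\le r'$ we have $\min(1,j/d_B)\ge(j/r')\min(1,r'/d_B)$, so $\kappa(\psi)\ge\frac12\min(1,r/d_B)$. If $U$ is a random unitary on $\Ha$, then so is each $U_kU$. Lemma \ref{le:Haar} gives
\[
\varepsilon\ge\E\,\err(U\psi)=R(\psi)^2\ge c_1\min(1,r/d_B),
\]
which proves the first bound. For the second, take a trivial memory and the state $U_1^\dag|1\ra|1\ra$. Its error is at least $(1-d_A^{-1/2})/t\ge1/(4t)$.
\end{proof}

\subsection{Information locking}\label{sec:locking}

The scheme of \cite{FHS} encodes a message $x\in[d_A]$ with a key $k\in[t]$ as the state $U_k^\dag P_xU_k/d_B$. A receiver who knows the key recovers $x$ perfectly. In the definition of locking used in \cite{FHS,A}, the adversary measures the ciphertext and keeps a classical outcome. We allow her to apply any instrument, and to keep a register $E$ of $q$ qubits together with its classical outcome.

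\begin{corollary}
Let $m\ge1$ and $q\ge0$ be integers and $\varepsilon\in(0,1)$. There is a scheme of this form for $m$-bit messages, with a key of $2\log_2(1/\varepsilon)+O(1)$ bits and a ciphertext of $m+q+2\log_2(1/\varepsilon)+O(1)$ qubits, which has the following property. Let the message $X$ and the key $K$ be uniform and independent. For every instrument with a $q$-qubit output $E$ and every outcome of positive probability, the conditional state $\omega$ of $XKE$ satisfies
\[
D_B\Big(\omega,\frac{\id}{2^m}\otimes\frac{\id}t\otimes\omega_E\Big)\le\varepsilon.
\]
\end{corollary}

Thus the message stays hidden even if the key is disclosed afterwards. The key length is that of \cite[Corollary 2.16]{A}, where $q=0$. By \cite[Proposition 2.17]{A} it is optimal up to an additive constant for long messages.

\begin{proof}
Let $d_A=2^m$, and let $t$ and $d_B$ be the least powers of two with $t\ge C_1/\varepsilon^2$ and $d_B\ge C_12^q/\varepsilon^2$. Theorem \ref{th:memory} provides unitaries satisfying the $(\varepsilon^2,2^q)$-relation. Let $M_\nu\colon\Ha\to\Ha_E$ be the Kraus operators belonging to the given outcome, and put $w=\sum_\nu\|M_\nu\|_{HS}^2$. Then
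\[
\omega=\frac1{tw}\sum_{x,k}|x,k\ra\la x,k|\otimes\sum_\nu M_\nu U_k^\dag P_xU_kM_\nu^\dag.
\]
Define $\psi_\nu=\sum_j(M_\nu^\dag e_j)\otimes e_j$ and $\rho=w^{-1}\sum_\nu|\psi_\nu\ra\la\psi_\nu|$. This is a state on $\Ha\otimes\Ha_E$ of Schmidt number at most $2^q$. For every operator $Q$ on $\Ha$,
\[
\tr_\Ha((Q\otimes\id)\rho)=\frac1w\Big(\sum_\nu M_\nu QM_\nu^\dag\Big)^T.
\]
Hence $\omega^T$ is block diagonal in $k$, with blocks $t^{-1}\mathcal M(U_k\rho U_k^\dag)$, and $\omega_E^T=\rho_E$. The squared Bures distance in the statement therefore equals $\err(\rho)\le\varepsilon^2$.
\end{proof}

\subsection{Further applications: decoupling and embeddings}

The deviation estimate in the proof of Theorem \ref{th:memory} did not use the form of the measurement. Fix any channel $\mathcal T$ with input space $\Ha$, and for a pure state $\psi\in\Ha\otimes\Ha_E$ let
\[
\phi(\psi)=D_B\big((\mathcal T\otimes\mathrm{id})(\psi),\mathcal T(\id/d)\otimes\psi_E\big)
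\]
be its decoupling error. This function is $\sqrt2$-Lipschitz and invariant under isometries of the memory. By Corollary \ref{co:means}, if $t,d\ge C_1/\varepsilon$, then with probability at least $1-2e^{-\varepsilon dt/C_1}$ the quadratic mean of $\phi(U_k\psi)$ is within $\sqrt\varepsilon/2$ of the quadratic mean over the whole unitary group, for all pure $\psi$ at once.

Theorem \ref{th:memory} also has a geometric form. By \eqref{eq:trace-norm} and the singular value decomposition, the $(\varepsilon,r)$-relation says that every $d\times r$ matrix $Z$ satisfies
\[
(1-\varepsilon)\|Z\|_1\le\frac1{t\sqrt{d_A}}\sum_{k=1}^t\sum_{a=1}^{d_A}\|P_aU_kZ\|_1\le\|Z\|_1.
\]
So for $d_B\ge C_1r/\varepsilon$, the space of $d\times r$ matrices with the trace norm embeds with distortion $(1-\varepsilon)^{-1}$ into an $\ell_1$ sum of spaces of $d_B\times r$ matrices with the trace norm. The image has relative dimension $1/t\simeq\varepsilon$, independently of $r$. For $r=1$ these are the almost Euclidean subspaces of $\ell_1^{td_A}(\ell_2^{d_B})$ obtained in \cite{A}.

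\section{Concluding remarks}

We have shown that the $O(1/\varepsilon)$ Haar unitaries of Theorem \ref{th:A} withstand a memory of Schmidt number proportional to $\varepsilon d_B$. For $d_A\ge2$ and small $\varepsilon$, no family does better by more than a constant factor. Without memory, the same number of product unitaries suffices when $d=n^2$ and $d_B$ divides $n$, although the exponent in the failure probability is then $\varepsilon t\sqrt d$ instead of $\varepsilon td$.

The proof of Theorem \ref{th:main} relies on the Schmidt decomposition, which describes a bipartite pure state up to local unitaries by only $n$ parameters. Mixed states and pure states of three or more parties have no comparably short description. Our method therefore does not decide whether Theorem \ref{th:memory} extends to all mixed states with a given conditional min-entropy, or whether Theorem \ref{th:local} extends to three or more factors of equal size.

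\end{document}
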